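# A Short Proof of the Variance Formula for Fixed Effects in Linear Mixed Effects Models Under MAR

Claude

*Autonomous unpublished manuscript*

**Abstract**

In linear mixed effects models (LMM) with outcomes missing at random (MAR), the estimated fixed effects and variance parameters can be asymptotically dependent. Tang (2026) showed that the generalized least squares (GLS) variance must then be enlarged by a term of the same order. We give a short, self-contained proof that treats maximum likelihood (ML) and restricted maximum likelihood (REML) together. It rests on two exact identities. Completing the square in the fixed effects block-diagonalizes the observed information, and a change of measure gives the limiting moment generating function of the score. We need no central limit theorem, no information identity, and no formula for the REML score or Hessian. Asymptotic normality is proved rather than assumed, and the missingness may be dependent across subjects.

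*Keywords:* Change of measure; Missing at random; Observed information matrix; Profile likelihood; Restricted maximum likelihood

## 1 Introduction

Longitudinal trials with continuous outcomes are commonly analyzed by an LMM under the MAR assumption (Rubin, 1976). Standard errors usually come from the GLS variance $\Phi$, often with the corrections of Kackar and Harville (1984) and Kenward and Roger (1997). These corrections are of lower order than $\Phi$. That suffices when the data are missing completely at random (MCAR), because the mean and variance parameters are then orthogonal. Kenward and Molenberghs (1998) showed that orthogonality can fail under MAR, and Maruo et al. (2020) studied the resulting bias of standard errors in repeated measures models.

Tang (2026) proposed the variance estimator $\Phi+fWf'$. Here $f$ is the derivative of the GLS estimator with respect to the variance parameters, and $W$ is their inverse observed information. The main result of that paper, its Lemmas 1 and 2, justifies this formula for ML and REML and gives the joint limit law of the estimators.

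The conventional route to such a result has several stages. One verifies the information identity under MAR and applies a central limit theorem over subjects (see Takai and Kano, 2013). One then inverts the partitioned ML information, compares the REML score and Hessian with their ML counterparts, and computes the covariance of the REML and fixed-effect scores. We replace the first stage by one change of measure, and the remaining algebra by one completion of the square. Tang's own proofs are in a supplement that we have not seen, so this comparison is with standard likelihood theory and the route indicated by the statements in that paper.

Both devices are classical. Deducing normality from a nearly quadratic log-likelihood is an idea of Le Cam (see Le Cam and Yang, 2000, Chapter 6, and Geyer, 2013) and of Sweeting (1980). The curvature identity for a profile likelihood goes back to Richards (1961) and Patefield (1977), and our change of coordinates is the local orthogonalization of Cox and Reid (1987). Variance decompositions of the same shape appear in Parke (1986) and Kass and Steffey (1989). Without outcome-dependent selection, REML asymptotics were obtained by Cressie and Lahiri (1993) and Richardson and Welsh (1994). Our contribution is to combine these ideas into a short, complete proof under MAR.

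Section 2 sets out the identities and states the theorem. Section 3 works through an example, and Section 4 discusses the scope of the argument. All proofs are in the supplementary material that follows it.

## 2 Variance of the estimated fixed effects under MAR

### 2.1 Model and regularity conditions

The complete responses of $n$ subjects form a vector of length $n_{tot}$,

$$Y_{tot}\sim N\big(X_{tot}\alpha,\ \Sigma_{tot}(\sigma)\big),$$

where $\Sigma_{tot}=ZGZ'+R$ is positive definite. We write $\theta=(\alpha,\sigma)\in\mathbb R^m\times\mathbb R^r$ for the true parameter and $(a,s)$ for a generic value. Covariates are fixed or conditioned on.

Let $O$ be the random set of observed coordinates, and let $Y$, $X$ and $\Sigma(s)$ be the corresponding subvector and submatrices. MAR means that

$$\Pr(O=o\mid Y_{tot}=y)=\psi_o(y_o)$$

for every pattern $o$, where $y_o$ is the part of $y$ indexed by $o$. The functions $\psi_o$ may depend on $n$ and on the covariates, and need not factor over subjects.

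The log-likelihood is

$$\ell(a,s)=-\tfrac12\log|\Sigma(s)|-\tfrac12(Y-Xa)'\Sigma(s)^{-1}(Y-Xa).$$

The GLS variance, the GLS estimator and its $m\times r$ derivative are

$$\Phi(s)=\{X'\Sigma(s)^{-1}X\}^{-1},\qquad \tilde\alpha(s)=\Phi(s)X'\Sigma(s)^{-1}Y,\qquad f(s)=\frac{\partial\tilde\alpha(s)}{\partial s'}.$$

The profile and restricted log-likelihoods (Harville, 1974) are

$$\ell_P(s)=\ell(\tilde\alpha(s),s),\qquad \ell_R(s)=\ell_P(s)+\tfrac12\log|\Phi(s)|.$$

Let $\ell^*$ stand for $\ell_P$ in the ML approach and for $\ell_R$ in the REML approach. In both, $\hat\sigma$ maximizes $\ell^*$ and $\hat\alpha=\tilde\alpha(\hat\sigma)$. Without an argument, $\tilde\alpha$ means $\tilde\alpha(\sigma)$.

Denote the negative Hessians of $\ell$, $\ell_P$ and $\ell^*$ by $I$, $I_P$ and $I^*$. The scaled scores are

$$S=(S_\alpha,S_\sigma)=n^{-1/2}\nabla\ell(\theta),\qquad S^*=n^{-1/2}\nabla\ell^*(\sigma).$$

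In this notation, the estimator in Equation (10) of Tang (2026) is the value at $\hat\sigma$ of

$$\Phi_{asy}(s)=\Phi(s)+f(s)\,I^*(s)^{-1}f(s)'. \tag{1}$$

Tang leaves the regularity conditions unspecified, taking them to ensure consistency and asymptotic normality. We use the following explicit ones.

- **C1.** There are a constant $C$ and a ball $\Theta_0$ in the parameter space, centered at $\sigma$, both free of $n$, with the following properties. First, $n_{tot}\le Cn$ and $\|X_{tot}'\Sigma_{tot}(\sigma)^{-1}X_{tot}\|\le Cn$. Second, $\Sigma_{tot}(s)$ is three times continuously differentiable on $\Theta_0$, and each partial derivative of order one to three lies between $\pm C\,\Sigma_{tot}(\sigma)$ in the positive semidefinite order.
- **C2.** $n^{-1}I(\theta)$ converges in probability to a nonrandom positive definite matrix $\mathcal I$.
- **C3.** $\hat\sigma\to\sigma$ in probability.

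The derivative bound in C1 holds for any $Z$ if $G$ and $R$ are block diagonal, with blocks from a finite list of smooth matrix functions that are positive definite at $\sigma$. For independent, identically distributed subjects with boundedly many visits and square-integrable covariates, the convergence in C2 is the law of large numbers. By C2, $X$ has full column rank with probability tending to one. On the exceptional event, quantities involving $\Phi$ are set to zero.

### 2.2 Two exact identities

Since $\ell$ is quadratic in $a$, completing the square gives

$$\ell(a,s)=\ell_P(s)-\tfrac12\{a-\tilde\alpha(s)\}'\,\Phi(s)^{-1}\{a-\tilde\alpha(s)\}. \tag{2}$$

Next, let $\Pr_{\theta_1}$ be the law with parameter $\theta_1$ and the same mechanism $\psi$. Integrating out the missing coordinates shows that $(O,Y)$ has density $\psi_O(Y)(2\pi)^{-|O|/2}e^{\ell(\theta_1)}$ under this law. Only the last factor involves $\theta_1$. Hence, for every event $D$ determined by $(O,Y)$,

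$$\mathrm E\big[1_D\,e^{\ell(\theta_1)-\ell(\theta)}\big]=\Pr\nolimits_{\theta_1}(D). \tag{3}$$

The first lemma is a finite-sample consequence of Equation (2).

**Lemma 1** *Fix $s\in\Theta_0$. Evaluate $\Phi$, $f$, $\ell_P$ and $I_P$ at $s$, and the derivatives of $\ell$ at $(\tilde\alpha(s),s)$. Then*

$$\partial_s\ell=\nabla\ell_P,\qquad M'IM=\begin{bmatrix}\Phi^{-1}&0\\0&I_P\end{bmatrix},\qquad\text{where } M=\begin{bmatrix}\mathrm{Id}&f\\0&\mathrm{Id}\end{bmatrix}. \tag{4}$$

*Consequently $f=-I_{\alpha\alpha}^{-1}I_{\alpha\sigma}$ and $I_P=I_{\sigma\sigma}-I_{\sigma\alpha}I_{\alpha\alpha}^{-1}I_{\alpha\sigma}$. If $W=I_P^{-1}$ exists, then*

$$I^{-1}=\begin{bmatrix}\Phi+fWf'&fW\\Wf'&W\end{bmatrix}. \tag{5}$$

The second lemma is a consequence of Equation (3).

**Lemma 2** *Under MAR, C1 and C2, the score $S$ converges in distribution to $N(0,\mathcal I)$.*

### 2.3 Asymptotic variance

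Put

$$A=\mathcal I_{\alpha\alpha},\qquad F=-A^{-1}\mathcal I_{\alpha\sigma},\qquad B=\mathcal I_{\sigma\sigma}-\mathcal I_{\sigma\alpha}A^{-1}\mathcal I_{\alpha\sigma},$$

and let $U=\sqrt n(\tilde\alpha-\alpha)$ and $V=\sqrt n(\hat\sigma-\sigma)$.

**Theorem 1** *Under MAR and C1–C3, the following hold for both ML and REML.*

*a) $S^*=S_\sigma-\mathcal I_{\sigma\alpha}A^{-1}S_\alpha+o_p(1)$. Moreover, $\mathrm E[n^{-1}I(\theta)]\to\mathcal I$ and $\mathrm E[n^{-1}I^*(\sigma)]\to B$.*

*b) $U=A^{-1}S_\alpha+o_p(1)$ and $V=B^{-1}S^*+o_p(1)$. They converge jointly to independent $N(0,A^{-1})$ and $N(0,B^{-1})$ vectors.*

*c) $\sqrt n(\hat\alpha-\tilde\alpha)=FV+o_p(1)$, which is asymptotically independent of $U$.*

*d) $\sqrt n(\hat\alpha-\alpha,\ \hat\sigma-\sigma)=(U+FV,\ V)+o_p(1)$ is asymptotically normal with mean zero and variance*

$$\mathcal I^{-1}=\begin{bmatrix}A^{-1}+FB^{-1}F'&FB^{-1}\\B^{-1}F'&B^{-1}\end{bmatrix}. \tag{6}$$

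*e) If $\bar s\to\sigma$ in probability, for instance $\bar s=\sigma$ or $\bar s=\hat\sigma$, then in probability*

$$f(\bar s)\to F,\qquad n\Phi_{asy}(\bar s)\to A^{-1}+FB^{-1}F',\qquad nI(\tilde\alpha(\bar s),\bar s)^{-1}\to\mathcal I^{-1}.$$

For REML, parts a) to d) are Lemma 2 of Tang (2026), with $B$ the expected REML information per subject. For ML, parts d) and e) and Equation (5) give Lemma 1 of that paper. Part e) justifies Equation (1) for both methods.

The two missingness mechanisms differ only through $F$.

- Under MCAR, $I_{\alpha\sigma}(\theta)$ has mean zero, since it is linear in $Y-X\alpha$ given the pattern. Part a) then gives $F=0$, and the GLS variance is asymptotically correct.
- Under MAR, $F$ need not vanish. If it does not, $\hat\alpha$ and $\hat\sigma$ are asymptotically correlated, and $n\Phi$ omits the term $FB^{-1}F'$.

## 3 An example

We take the bivariate setting mentioned by Tang (2026). Let

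$$y_{i1}\sim N(\alpha_1,v),\qquad y_{i2}\mid y_{i1}\sim N\big(\alpha_2+\beta(y_{i1}-\alpha_1),\ \omega\big),$$

with variance parameters $(v,\beta,\omega)$, and let $y_{i2}$ be observed exactly when $y_{i1}>0$. Write $p$ for the probability of completion, and $d$ and $w$ for the mean and variance of $y_{i1}-\alpha_1$ among completers.

With a superscript $c$ marking averages over completers,

$$\tilde\alpha_1=\bar y_1,\qquad \tilde\alpha_2=\bar y_2^{\,c}-\beta(\bar y_1^{\,c}-\bar y_1).$$

The only nonzero entry of $F$ is therefore $-d$, in position $(\alpha_2,\beta)$. The matrix $B$ is diagonal, with entry $pw/\omega$ for $\beta$. By Equation (6), the asymptotic variance of $\sqrt n(\hat\alpha_2-\alpha_2)$ is

$$\Big(\beta^2v+\frac{\omega}{p}\Big)+\frac{\omega d^2}{pw},$$

where the term in parentheses is the GLS variance. At $\alpha_1=\beta=0$ we have $d^2/w=2/(\pi-2)$, so the true variance is $\pi/(\pi-2)\approx2.75$ times the GLS variance. A nominal two-sided 5% test based on $\Phi$ then has limiting size of about 24%.

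## 4 Discussion

MAR enters the argument only through Equation (3). We never need the distribution of the observed responses, which is generally not normal. ML and REML share one proof because $\ell_R-\ell_P$ has bounded derivatives, whereas the information is of order $n$.

Independence of subjects is useful only for checking C2 and C3. When the missingness couples subjects, convergence of the expected information cannot replace C2. For example, if a single coin toss decides whether half of the subjects are lost, the limit law is a mixture of normals.

Our results are first-order statements about the fixed effects and variance parameters. We have not treated the small-sample corrections or the prediction formulae that Tang (2026) develops as extensions.

## Supplementary material: technical proofs

Besides Taylor's theorem and elementary probability, we use one result. If the moment generating functions of a sequence of random vectors converge everywhere to that of a normal law, then the vectors converge in distribution to that law (Curtiss, 1942, with the Cramér–Wold device).

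### S.1 Proof of Lemma 1

Evaluate Equation (2) at $(\tilde\alpha(s)+g+fk,\ s+k)$. Since $\tilde\alpha(s+k)=\tilde\alpha(s)+fk+O(|k|^2)$,

$$\ell\big\{(\tilde\alpha(s),s)+M(g,k)\big\}=\ell_P(s+k)-\tfrac12g'\Phi^{-1}g+O(|g|^3+|k|^3).$$

Comparing first and second derivatives at $(g,k)=0$ gives Equation (4). The blocks of that equation read $I_{\alpha\alpha}=\Phi^{-1}$, $I_{\alpha\alpha}f+I_{\alpha\sigma}=0$ and $I_{\sigma\alpha}f+I_{\sigma\sigma}=I_P$. Inverting it gives $I^{-1}=M\,\mathrm{diag}(\Phi,W)\,M'$, which is Equation (5). ∎

### S.2 Bounds on derivatives

Below, $K$ denotes constants free of $n$ and of the data. By C1 we may shrink $\Theta_0$ so that $\frac12\Sigma_{tot}(\sigma)\le\Sigma_{tot}(s)\le\frac32\Sigma_{tot}(\sigma)$ on it.

Matrix inequalities pass to principal submatrices. Also, deleting coordinates cannot increase a form $x'\Sigma^{-1}x=\max_z(2z'x-z'\Sigma z)$. Hence these bounds and those of C1 hold for $X$ and $\Sigma$, whatever the pattern. For the same reason, with $\varepsilon=Y-X\alpha$, the quantity $q=\varepsilon'\Sigma(\sigma)^{-1}\varepsilon$ is at most its complete-data version, which is $\chi^2_{n_{tot}}$.

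For $|a-\alpha|\le1$ and $s\in\Theta_0$, every partial derivative $\partial$ of order one to three satisfies

$$|\partial\ell|+|\partial\ell_P|\le K(n+q),\qquad |\partial(\ell_R-\ell_P)|\le K. \tag{7}$$

To see this, premultiply $Y$ and $X$ by $\Sigma(\sigma)^{-1/2}$. This changes the log-likelihoods only by constants, so we may suppose that $\Sigma(\sigma)=\mathrm{Id}$. Then $|\varepsilon|^2=q$, $\|X\|^2\le Cn$ and $|Y-Xa|^2\le2q+2Cn$.

Let the columns of $H$ be an orthonormal basis of the column space of $X$. Put $T=H'\Sigma^{-1}H$ and $\mathcal P=\Sigma^{-1}-\Sigma^{-1}HT^{-1}H'\Sigma^{-1}$. Up to constants,

$$-2\ell_P=\log|\Sigma|+\varepsilon'\mathcal P\varepsilon,\qquad -2(\ell_R-\ell_P)=\log|T|.$$

The eigenvalues of $\Sigma$ and $T$ lie in $[\frac12,2]$. By the rules for differentiating products and inverses, $\Sigma^{-1}$, $T$, $T^{-1}$ and $\mathcal P$ are bounded in norm, as are their derivatives up to order three. The derivatives of each log-determinant are traces of such bounded matrices. They are thus at most $K$ times the dimension, which is at most $Cn$ for $\Sigma$ and is $m$ for $T$. This proves Equation (7).

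Since $q=O_p(n)$, the third derivatives of $\ell/n$ are uniformly $O_p(1)$. Together with C2, this gives

$$n^{-1}I(\bar\theta)\to\mathcal I\ \text{ in probability whenever }\bar\theta\to\theta\text{ in probability.} \tag{8}$$

### S.3 Proof of Lemma 2

Fix $t\in\mathbb R^{m+r}$, and put $\theta_n=\theta+t/\sqrt n$ and $D=\{q\le2Cn\}$. Under $\Pr_{\theta_n}$, the triangle inequality and S.2 give

$$q^{1/2}\le\big(\tfrac32\chi^2_{n_{tot}}\big)^{1/2}+C^{1/2}|t|.$$

As $n_{tot}\le Cn$, Chebyshev's inequality yields $\Pr_{\theta_n}(D)\to1$. The case $t=0$ gives $\Pr(D)\to1$.

By Taylor's theorem,

$$\ell(\theta_n)-\ell(\theta)=t'S-\tfrac12t'\mathcal It+\rho_n.$$

Here $\rho_n\to0$ in probability by Equation (8), and Equation (7) bounds $|\rho_n|$ on $D$ by a constant free of $n$. Put $\xi_n(t)=1_D\exp(t'S-\frac12t'\mathcal It)$. Equation (3) says that

$$\mathrm E[\xi_n(t)e^{\rho_n}]=\Pr\nolimits_{\theta_n}(D)\to1. \tag{9}$$

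It remains to remove the factor $e^{\rho_n}$. Since $\rho_n$ is bounded on $D$, Equation (9) shows that $\mathrm E\,\xi_n(t)=O(1)$ for every $t$. Hence

$$\mathrm E\,\xi_n(t)^2=e^{t'\mathcal It}\,\mathrm E\,\xi_n(2t)=O(1).$$

Bounded convergence gives $\mathrm E[1_D(e^{\rho_n}-1)^2]\to0$, so the Cauchy–Schwarz inequality gives $\mathrm E[\xi_n(t)(e^{\rho_n}-1)]\to0$. Thus $\mathrm E\,\xi_n(t)\to1$, that is,

$$\mathrm E[e^{t'S}\mid D]\to e^{t'\mathcal It/2}\quad\text{for every }t.$$

The event $D$ does not depend on $t$ and $\Pr(D)\to1$, so the lemma follows. ∎

### S.4 Proof of Theorem 1

Let $\bar s\to\sigma$ in probability. Since $\ell$ is quadratic in $a$,

$$\tilde\alpha(\bar s)-\alpha=\Phi(\bar s)\,\partial_a\ell(\alpha,\bar s). \tag{10}$$

Equation (8) gives $n\Phi(\bar s)\to A^{-1}$. Equation (7) and Lemma 2 give $n^{-1}\partial_a\ell(\alpha,\bar s)=n^{-1/2}S_\alpha+O_p(|\bar s-\sigma|)=o_p(1)$. So $\tilde\alpha(\bar s)\to\alpha$, and Equation (8) applies at $(\tilde\alpha(\bar s),\bar s)$.

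We now pass to the limit in Lemma 1, using $I^*-I_P=O(1)$ from Equation (7). With $\mathcal M$ denoting $M$ with $f$ replaced by $F$,

$$f(\bar s)\to F,\qquad n^{-1}I^*(\bar s)\to B,\qquad \mathcal M'\mathcal I\mathcal M=\mathrm{diag}(A,B). \tag{11}$$

In particular $B$ is positive definite, and part e) follows. By Equation (7), $n^{-1}I(\theta)$ and $n^{-1}I^*(\sigma)$ are bounded in $L^2$. Their expectations therefore converge to their limits in probability, as claimed in part a).

Equation (10) at $\bar s=\sigma$ gives $U=A^{-1}S_\alpha+o_p(1)$. Equations (4) and (7) give $S^*=n^{-1/2}\partial_s\ell(\tilde\alpha,\sigma)+o_p(1)$. By C3, $\nabla\ell^*(\hat\sigma)=0$ with probability tending to one. Apply the mean value theorem, coordinate by coordinate, to $\partial_s\ell(\cdot,\sigma)$, $\nabla\ell^*$ and $\tilde\alpha(\cdot)$. Equations (8) and (11) then give

$$\begin{aligned}
S^*&=S_\sigma-\{\mathcal I_{\sigma\alpha}+o_p(1)\}U+o_p(1),\\
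0&=S^*-\{B+o_p(1)\}V,\\
\sqrt n(\hat\alpha-\tilde\alpha)&=\{F+o_p(1)\}V.
\end{aligned}$$

The first line completes part a) and shows that $S^*=O_p(1)$. The second then gives $V=B^{-1}S^*+o_p(1)$, and the third gives the expansion in part c).

Finally, part a) says that $(S_\alpha,S^*)=\mathcal M'S+o_p(1)$. By Lemma 2 and Equation (11), this vector converges in distribution to $N(0,\mathrm{diag}(A,B))$, which completes parts b) and c). Then $\sqrt n(\hat\alpha-\alpha,\hat\sigma-\sigma)=\mathcal M(U,V)+o_p(1)$ is asymptotically normal with variance $\mathcal M\,\mathrm{diag}(A^{-1},B^{-1})\,\mathcal M'=\mathcal I^{-1}$. This is part d). ∎
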